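# BOTTLENECKS AND THE CORE IN TRANSSHIPMENT GAMES WITH CONGESTED PUBLIC ARCS

Claude

*Autonomous unpublished manuscript*

## Abstract

In the one-commodity transshipment game of Dubey and Shapley, shippers own some nodes of a network and the other nodes are public. The game is totally balanced if the arcs between public nodes have unlimited capacities and linear costs. We allow every arc a capacity and a convex cost, and study the least factor $\rho\ge1$ by which total profit must be multiplied to satisfy all coalitions, in the worst case over all data on a given network. If no one-way arc lies on a cycle of public nodes, and in particular if the network is acyclic or two-way, then $\rho$ is exactly the *bottleneck number* $\beta$. This is an integer counting the shippers that can be gathered on each side of a single public arc. On arbitrary networks $\beta\le\rho\le2\beta$, the value $3\beta/2$ occurs, and deciding whether $\rho=1$ is coNP-hard. When each shipper owns one node, we describe the acyclic and the two-way networks that guarantee a core, and extend the guarantee to quasi-concave nontransferable utility.

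## 1. Introduction

One of the applications that Dubey and Shapley [3, Sec. 10] give of their controlled programming problems is a transshipment game. Shippers located at some nodes of a network buy, ship and sell a single commodity. A coalition may use its own nodes and all the uncontrolled, or *public*, nodes. Their program imposes capacities only on arcs with a privately owned end, and their conditions permit only linear costs on the other arcs. The public part of the network is therefore never congested.

Some restriction of this kind is needed. Suppose two sellers reach two buyers across one public bridge of capacity 1, and each unit delivered earns 1. Two disjoint pairs can then each claim the entire profit, and the core is empty. But congestion is not always harmful. We shall see, for example, that three shippers with one node each always have a core. We therefore ask: *which networks guarantee a core however their public arcs are congested, and how unstable can the others be?*

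We measure instability by the least total payment that gives every coalition its worth, divided by the worth of the grand coalition. Let $\rho$ be the worst value of this ratio over all capacities, convex costs and concave revenues on a given network. The bridge example suggests a lower bound. If $k$ shippers can feed one public arc through a tree of paths, and the arc leads to $k$ shippers through a second, disjoint tree, then $\rho\ge k$. Let $\beta$ be the largest such $k$, or 1 if there is none.

Our main result (Sec. 4, Theorem 1) is that $\rho=\beta$ whenever no one-way arc lies on a cycle of public nodes. On such a network, no combination of nonlinear costs and interacting capacity limits is worse than one saturated arc, and the worst ratio is an integer. On every network, $\beta\le\rho\le2\beta$.

Secs. 2 and 3 fix terminology, and the proof occupies Secs. 5–7. We cut the nonlinear game into maximum-flow games, one for each price level, and stabilize each of them by paying for the arcs of a minimum cut. We then show that a large payment forces a large bottleneck. Sec. 8 contains some remarks, and Sec. 9 gives explicit criteria for a core. Sec. 10 shows that one-way cycles change the answer: $\rho/\beta$ takes every value $1+1/m$ with $m\ge2$, and recognizing the networks with $\rho=1$ becomes coNP-hard. The best constant for general networks thus lies between $3/2$ and $2$; we have not determined it. Sec. 11 treats nontransferable utility.

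The closest earlier work concerns the flow games of Kalai and Zemel [7, 8], in which players own arcs. The idea of paying the owners of a minimum cut is theirs. For unit capacities, with one private arc per player and some public arcs, Reijnierse, Maschler, Potters and Tijs [12] showed that the core is nonempty exactly when some minimum cut has no public arc. Lu, Xiao and Fang [10] compute the least core and the nucleolus in that model. These results concern a single linear game with given capacities, whereas ours concern all the convex data that a network can carry. Moreover, when players own the terminals, a core can exist even though the only minimum cut is entirely public.

Our measure of instability is the relative form of the cost of stability of Bachrach et al. [1]. Its dependence on a graph has been studied in a different model, where a coalition must induce a connected subgraph. There, forests guarantee a core for superadditive games [9], and treewidth bounds the ratio [11]. The thicket number of Bousquet, Li and Vetta [2] determines the worst ratio up to a polynomial. Theorem 1 is in the spirit of those results.

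## 2. Notation

A *network* $N=(V,E,\omega)$ is a finite directed graph without loops, together with an ownership map $\omega:V\to P\cup\{0\}$. Here $P=\{1,\dots,p\}$ is the set of *shippers*. The nodes in $J=\omega^{-1}(0)$ are *public*, and the others are *private*. In [3] each shipper owns exactly one node; we assume this only where we say so. For $W\subseteq V$, let $\|W\|$ be the number of shippers who own a node of $W$.

Paths are directed, repeat no node, and may consist of a single node. An arc, path or cycle is *public* if all its nodes are public. For $S\subseteq P$, put $V_S=J\cup\omega^{-1}(S)$, and let $E_S$ be the set of arcs with both ends in $V_S$.

For $x\in\mathbb R^E$, we write $\partial x(n)$ for the inflow minus the outflow at node $n$. For $u\in\mathbb R^P$, we write $u(S)=\sum_{i\in S}u_i$.

## 3. Games and Stabilizing Payments

All our games, until Sec. 11, are functions $v:2^P\to\mathbb R_+$ with $v(\emptyset)=0$. Define

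$$\sigma(v)=\min\{u(P): u\in\mathbb R^P,\ u(S)\ge v(S)\text{ for all }S\subseteq P\}.$$

Then $\sigma(v)\ge v(P)$, with equality if and only if the core is nonempty. An inequality $\sigma(v)\le k\,v(P)$ says that a subsidy of $(k-1)v(P)$ removes all objections. Equivalently, $v(P)$ can be divided without subsidy so that each coalition $S$ receives at least $v(S)/k$.

A game is *totally balanced* if its restriction to each nonempty coalition has a nonempty core. Such a game is *superadditive*: $v(S\cup T)\ge v(S)+v(T)$ for disjoint $S$ and $T$. Weights $\lambda_S\ge0$ on the nonempty coalitions are *balanced* if $\sum_{S\ni i}\lambda_S=1$ for each $i$. They satisfy

$$\sum_S\lambda_Sv(S)\le\sigma(v).\tag{3.1}$$

## 4. The Transshipment Game

The *data* on a network $N$ are the following.

(I) Each arc $e$ has a finite capacity $C_e\ge0$ and a continuous convex cost $c_e:[0,C_e]\to\mathbb R_+$ with $c_e(0)=0$.

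(II) Each private node $n$ has a compact interval $Z_n\ni0$ and a continuous concave function $g_n:Z_n\to\mathbb R$ with $g_n(0)\ge0$.

The number $g_n(z)$ is the best difference between sales revenue and purchase cost at $n$ when the net inflow is $z$. This covers the concave revenues and convex purchase costs of [3].

An *$S$-flow* is a vector $x\in\mathbb R^E$ with $0\le x_e\le C_e$ on $E_S$, with $x_e=0$ elsewhere, and with $\partial x=0$ on $J$. Its cost is $c(x)=\sum_ec_e(x_e)$. The *transshipment game* is

$$v(S)=\max\Big\{\sum_{n\in V_S\setminus J}g_n(\partial x(n))-c(x)\Big\},\tag{4.1}$$

where the maximum is over the $S$-flows with $\partial x(n)\in Z_n$ at all private nodes. Let $\rho(N)$ be the least $\rho\ge1$ such that $\sigma(v)\le\rho\,v(P)$ for every transshipment game on $N$. Thus $N$ guarantees a core if and only if $\rho(N)=1$.

We next define the structures that govern $\rho$. A *collector* with root $a\in J$ is a set of nodes $I\ni a$ such that each node of $I$ has a path to $a$ inside $I$ on which all nodes, except possibly the first, are public. A *distributor* $O$ with root $b\in J$ is defined in the same way with all arcs reversed.

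A *linked pair* consists of a collector $I$ and a distributor $O$ that are disjoint, and whose roots are joined by a public path from $a$ to $b$. This path may run through $I$ and $O$ in any manner. The *order* of the pair is $\min(\|I\|,\|O\|)$. The pair is a *bottleneck* if $(a,b)$ is an arc. The *bottleneck number* $\beta(N)$ is the largest order of a bottleneck, or 1 if no bottleneck has positive order.

Finally, call $N$ *regular* if $(b,a)\in E$ whenever $(a,b)$ lies on a public cycle. This holds if there are no public cycles, and also if all public arcs are two-way.

**Theorem 1.** *For every network,*

$$\beta(N)\le\rho(N)\le2\beta(N).$$

*If $N$ is regular, then $\rho(N)=\beta(N)$.*

The proof makes use of a special kind of data. Declare each private node to be either a *seller* or a *buyer*, choose capacities, and set all costs to zero. With $L=\sum_eC_e$, take $g_n=0$ on $[-L,0]$ at sellers and $g_n(z)=z$ on $[0,L]$ at buyers. We call the resulting game $w$ a *flow game*.

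Here $w(S)$ is the value of a maximum flow from the sellers to the buyers in $(V_S,E_S)$. A *cut for $S$* is a partition $(X,Y)$ of $V_S$ with the sellers in $X$ and the buyers in $Y$. Its *arcs* are those leading from $X$ to $Y$. By the max-flow min-cut theorem [4], $w(S)$ is the least total capacity of the arcs of such a cut.

A *route* is a path from a seller to a buyer whose interior nodes are public. Every path from a seller to a buyer contains a route. Hence

$$w(S)\le\sum_{e\in F}C_e\quad\text{if }F\subseteq E\text{ meets every route in }(V_S,E_S).\tag{4.2}$$

**Lemma 1.** *If $N$ has a bottleneck of order $k\ge1$, then some flow game on $N$ has $w(P)=1$ and has $k$ disjoint coalitions of worth 1. Hence $\rho(N)\ge\beta(N)$.*

*Proof.* Let the sellers be the private nodes of $I$. Give capacity 1 to $(a,b)$, to the arcs inside $I$, and to the arcs inside $O$. Give capacity 0 to all other arcs. The cut $(I,V\setminus I)$ shows that $w(P)\le1$. Any coalition that owns a node of $I$ and a node of $O$ is worth 1.

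Choose a set $A$ of $k$ owners of nodes of $I$, and a set $B$ of $k$ owners of nodes of $O$. Take the members of $A\cap B$ singly, and pair the members of $A\setminus B$ with those of $B\setminus A$. These are the required coalitions, and they give $\sigma(w)\ge k$. ∎

## 5. Reduction to Flow Games

We first show that nonlinear data are never worse than capacities alone.

**Theorem 2.** *Let $v$ be a transshipment game on $N$, and let $\varepsilon>0$. There are flow games $w_1,\dots,w_q$ on $N$ and a vector $\alpha\in\mathbb R^P_+$ such that*

$$v(S)\le\alpha(S)+\sum_jw_j(S)\quad\text{for all }S\subseteq P,\tag{5.1}$$

$$\alpha(P)+\sum_jw_j(P)\le v(P)+\varepsilon.\tag{5.2}$$

*Consequently, if $k\ge1$ and $\sigma(w)\le k\,w(P)$ for all flow games on $N$, then $\rho(N)\le k$.*

We use the familiar duality between flows and node prices (see [14]), which rests on the following minimax theorem [13, Sec. 37].

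**Theorem A.** *Let $K\subseteq\mathbb R^n$ be nonempty, compact and convex. Let $\Lambda:K\times\mathbb R^m\to\mathbb R$ be continuous, concave in its first argument and affine in its second. Then $\sup_K\inf_{\mathbb R^m}\Lambda=\inf_{\mathbb R^m}\max_K\Lambda$.*

*Proof of Theorem 2.* For prices $\pi\in\mathbb R^V$ and an arc $e=(a,b)$, put $\Delta_e=\pi_b-\pi_a$. Define the *profit* of a private node and the *rent* of an arc by

$$d_n=\max_{z\in Z_n}\big(g_n(z)-\pi_nz\big),\qquad r_e=\max_{0\le\xi\le C_e}\big(\xi\Delta_e-c_e(\xi)\big).$$

Both are nonnegative, and $r_e=0$ if $\Delta_e\le0$. Apply Theorem A to

$$\sum_{n\notin J}g_n(z_n)-c(x)+\sum_{n\in V}\pi_n\big(\partial x(n)-z_n\big),$$

where $0\le x_e\le C_e$, $z_n\in Z_n$ at private nodes, and $z_n=0$ on $J$. Since $\sum_n\pi_n\partial x(n)=\sum_ex_e\Delta_e$, we find that $v(P)$ is the infimum over $\pi$ of $\sum d_n+\sum r_e$. Fix $\pi$ with

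$$\sum_{n\notin J}d_n+\sum_er_e\le v(P)+\varepsilon.\tag{5.3}$$

Let $\alpha_i$ be the sum of $d_n$ over the nodes owned by $i$.

Let $\theta_0<\dots<\theta_q$ be the distinct values of $\pi$, and put $h_j=\theta_j-\theta_{j-1}$. For $j=1,\dots,q$, let $F_j$ be the set of arcs $(a,b)$ with $\pi_a<\theta_j\le\pi_b$. Then

$$\sum_{j:\,e\in F_j}h_j=\max(\Delta_e,0).\tag{5.4}$$

In the flow game $w_j$, the buyers are the private nodes with $\pi_n\ge\theta_j$. An arc $e\in F_j$ has capacity $h_jr_e/\Delta_e$. Every other arc has a capacity $M>\sum_er_e$. Since $F_j$ is the set of arcs of a cut, (5.4) gives

$$\sum_jw_j(P)\le\sum_j\sum_{e\in F_j}\frac{h_jr_e}{\Delta_e}=\sum_er_e.$$

Together with (5.3), this proves (5.2).

Now fix $S$. For each $j$, take a minimum cut $(X_j^S,Y_j^S)$ for $S$ in $w_j$, and let $F_j^S$ be its set of arcs. Since $w_j(S)\le w_j(P)<M$, we have $F_j^S\subseteq F_j$. Assemble these cuts into new prices on $V_S$:

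$$\varphi_n=\theta_0+\sum_{j:\,n\in Y_j^S}h_j.$$

A private node of $V_S$ lies in $Y_j^S$ exactly when $\pi_n\ge\theta_j$. Thus $\varphi=\pi$ at these nodes, and only the public prices can have changed.

For $e=(a,b)\in E_S$, put $\mu_e=\sum_{j:\,e\in F_j^S}h_j$. Then $\varphi_b-\varphi_a\le\mu_e$. If $\mu_e>0$, then $\mu_e\le\Delta_e$ by (5.4). Since $c_e\ge0$, it follows that for $0\le\xi\le C_e$,

$$\xi(\varphi_b-\varphi_a)-c_e(\xi)\le\frac{\mu_e}{\Delta_e}\big(\xi\Delta_e-c_e(\xi)\big)\le\sum_{j:\,e\in F_j^S}\frac{h_jr_e}{\Delta_e}.\tag{5.5}$$

If $\mu_e=0$, the left side is at most 0 and the sum on the right is empty, so the outer inequality still holds.

Let $x$ attain the maximum in (4.1). Because $\partial x$ vanishes on $J$,

$$v(S)=\sum_{n\in V_S\setminus J}\big(g_n(\partial x(n))-\pi_n\partial x(n)\big)+\sum_{e=(a,b)\in E_S}\big(x_e(\varphi_b-\varphi_a)-c_e(x_e)\big).$$

The first sum is at most $\alpha(S)$. By (5.5), the second is at most the total capacity of the cuts $F_j^S$, which is $\sum_jw_j(S)$. This proves (5.1).

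For the last assertion, (5.1) and (5.2) give

$$\sigma(v)\le\alpha(P)+\sum_j\sigma(w_j)\le k\big(v(P)+\varepsilon\big),$$

and $\varepsilon$ is arbitrary. ∎

## 6. Paying for a Cut

A public arc in a minimum cut has no owner to pay. We can instead pay the shippers who feed it, or the shippers whom it feeds. These choices must be coordinated, because a route may cross the cut several times.

**Lemma 2.** *Let $w$ be a flow game, let $(X,Y)$ be a minimum cut for $P$, and let $k\ge1$. If there is no linked pair of order greater than $k$ with $I\subseteq X$ and $O\subseteq Y$, then $\sigma(w)\le k\,w(P)$.*

*Proof.* For public $a\in X$, let $I(a)$ be the union of all collectors in $X$ with root $a$; it is itself a collector. For public $b\in Y$, define the distributor $O(b)\subseteq Y$ likewise. Let $H$ be the set of nodes that can be reached by a public path from some public $a\in X$ with $\|I(a)\|>k$.

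To each arc $e=(a,b)$ of the cut we assign a set $\Pi_e$ of shippers:

1. If $a$ is private, $\Pi_e=\{\omega(a)\}$. If $a$ is public and $b$ is private, $\Pi_e=\{\omega(b)\}$.
2. If $e$ is public and $a\notin H$, $\Pi_e$ consists of the owners of nodes of $I(a)$.
3. If $e$ is public and $a\in H$, $\Pi_e$ consists of the owners of nodes of $O(b)$.

We claim that $|\Pi_e|\le k$. This is clear in the first two cases. In the third, there is a public path to $b$ from some $a'\in X$ with $\|I(a')\|>k$. So $I(a')$ and $O(b)$ form a linked pair, and the hypothesis gives $\|O(b)\|\le k$.

Pay $C_e$ to each member of $\Pi_e$, for every arc $e$ of the cut. The resulting vector $u$ has $u(P)\le k\,w(P)$. By (4.2), it suffices to show that every route contains an arc $e$ of the cut such that $\Pi_e$ includes the owner of one of the route's ends.

Take a route from $s$ to $t$. If it contains an arc of the cut with a private end, that end is $s$ or $t$, and rule 1 applies. Otherwise let $(a,b)$ and $(a',b')$ be its first and last arcs in the cut; they are public and may coincide. The route stays in $X$ up to $a$, and stays in $Y$ from $b'$ on. So $s\in I(a)$ and $t\in O(b')$. If $a\notin H$, the first arc pays the owner of $s$. If $a\in H$, then $a'\in H$ too, and the last arc pays the owner of $t$. ∎

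## 7. Untangling a Linked Pair

The upper bound of Lemma 2 involves linked pairs, while the lower bound of Lemma 1 involves bottlenecks. The next two lemmas compare them.

**Lemma 3.** *A regular network with a linked pair of order $k$ has a bottleneck of order $k$.*

*Proof.* Let $R$ be a public path from the root $a$ of $I$ to the root $b$ of $O$. Let $b'$ be its first node in $O$, and let $a'$ be the preceding node. Adding to $I$ the part of $R$ up to $a'$ gives a collector with root $a'$, disjoint from $O$.

There is a public path $Q$ in $O$ from $b$ to $b'$, and $R$ leads from $b'$ back to $b$. So every arc of $Q$ lies on a public cycle. By regularity, $Q$ can be traversed backwards. Hence $O$ is also a distributor with root $b'$, and we have a bottleneck at $(a',b')$. ∎

**Lemma 4.** *Any network with a linked pair of order at least $2k+1$ has a bottleneck of order at least $k+1$.*

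*Proof.* Choose a tree $T$ on $I$ directed toward the root $a$, and a tree $U$ on $O$ directed away from the root $b$, with all private nodes as leaves. Choose $2k+1$ private nodes of $I$ with distinct owners, and call them *sources*. Choose $2k+1$ *sinks* in $O$ in the same way. Among all public paths from $a$ to $b$, let

$$R=(n_0,n_1,\dots,n_\ell)$$

have the fewest nodes in $O$.

We give a *height* to each node of $I\cup O\cup R$. The node $n_j$ has height $j$. A node of $I$ has the height of the first node of $R$ on its $T$-path to $a$. A node of $O$ has the height of the last node of $R$ on its $U$-path from $b$. These rules are consistent because $I\cap O=\emptyset$. The *stem* of a source or sink of height $j$ is the tree path joining it to $n_j$. All nodes of that stem have height $j$.

Let $m$ be the median height of the sinks. At least $k+1$ sinks have height $\ge m$, and at least $k+1$ have height $\le m$. Since $n_m\in O$, no node of $I$ has height $m$; in particular $m>0$. One of two cases must therefore occur.

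*Case 1: at least $k+1$ sources have height less than $m$.* Their stems, together with $n_0,\dots,n_{m-1}$, form a collector with root $n_{m-1}$. The nodes $n_m,\dots,n_\ell$, together with the stems of the sinks of height $\ge m$, form a distributor with root $n_m$. The two sets are disjoint, because their heights differ. They form the required bottleneck.

*Case 2: at least $k+1$ sources have height greater than $m$.* Let $q$ be the greatest height of a source, and let $Q$ be the $T$-path from $n_q$ to $n_0$. This path is public.

We claim that the height along $Q$ never passes from below $m$ to above $m$. It can change only when $Q$ leaves a node of $R$. So a violation would give a subpath of $Q$ from some $n_i$ to some $n_j$, with $i<m<j$ and with no interior node on $R$. Substituting this subpath into $R$ removes $n_m\in O$ and adds only nodes of $I$. This contradicts the choice of $R$.

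Thus $Q$ consists of an initial part $Q^+$ with heights above $m$, then one arc $(a',b')$, and then a final part $Q^-$ with heights below $m$. Put

$$I'=\{n_{m+1},\dots,n_q\}\cup Q^+\cup(\text{stems of the sources of height}>m),$$

$$O'=Q^-\cup\{n_0,\dots,n_m\}\cup(\text{stems of the sinks of height}\le m).$$

Following a stem, then $R$, then $Q^+$ shows that $I'$ is a collector with root $a'$. Following $Q^-$, then $R$, then a stem shows that $O'$ is a distributor with root $b'$. All heights in $I'$ exceed $m$, and none in $O'$ does. So $(I',O')$ is a bottleneck of order at least $k+1$. ∎

*Proof of Theorem 1.* The lower bound is Lemma 1. By Lemma 2 and Theorem 2, for $k\ge1$,

$$\rho(N)\le k\quad\text{if }N\text{ has no linked pair of order greater than }k.\tag{7.1}$$

By Lemma 4, we may always take $k=2\beta(N)$. By Lemma 3, we may take $k=\beta(N)$ when $N$ is regular. ∎

## 8. Discussion

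*Remark 1. Total balancedness.*

If $\rho(N)=1$, then every transshipment game $v$ on $N$ is totally balanced. Given $S$, put $C_e=0$ off $E_S$ and $g_n=0$ off $V_S$. The new game is $T\mapsto v(T\cap S)$, and it has a core point $u$. Since $u\ge0$ and $u(S)\ge v(S)=u(P)$, the restriction of $u$ to $S$ is in the core of the subgame on $S$.

*Remark 2. A single obstruction.*

On a regular network, the following are equivalent:

- (a) every transshipment game has a nonempty core;
- (b) every transshipment game is totally balanced;
- (c) every transshipment game is superadditive;
- (d) there is no bottleneck of order 2 or more.

Indeed, Remark 1 gives (a) ⇒ (b), and (b) ⇒ (c) is general. Lemma 1 gives (c) ⇒ (d), and Theorem 1 gives (d) ⇒ (a). When each shipper owns one node, the bridge example of Sec. 1 is therefore the only obstruction on these networks.

*Remark 3. What the shippers are paid.*

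Suppose (5.3) holds with $\varepsilon=0$, as it does for suitable prices when the data are piecewise linear. The proof then gives the payments explicitly. Each shipper keeps the profit of his nodes at the prices $\pi$. The rent of each arc is spread uniformly over the price interval that the arc spans, and each slice is paid by the rules of Lemma 2. Different slices of one rent may go to different shippers. When $N$ is regular and $\beta(N)=1$, the result is a core point.

## 9. Applications

In this section each shipper owns exactly one node.

**(I) Few shippers.**

A linked pair of order $k$ involves at least $2k$ shippers. So (7.1) gives

$$\rho(N)\le\lfloor p/2\rfloor\qquad(p\ge2)$$

on every network, regular or not. A single public bridge attains this bound. In particular, *every transshipment game with at most three shippers is totally balanced.*

**(II) Networks without public cycles.**

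For a public arc $e=(a,b)$, let $A_e$ be the set of shippers who can reach $a$ through public nodes. Let $B_e$ be the set of shippers who can be reached from $b$ through public nodes. If there is no public cycle, then no public node is both upstream of $a$ and downstream of $b$. So $e$ carries a bottleneck of order at least $k$ exactly when $A_e$ and $B_e$ have disjoint subsets of size $k$. Theorem 1 gives

$$\rho(N)=\max\Big\{1,\ \max_{e\text{ public}}\min\big(|A_e|,\ |B_e|,\ \lfloor|A_e\cup B_e|/2\rfloor\big)\Big\},$$

which can be computed in polynomial time.

**(III) Two-way networks.**

Suppose the reverse of every arc is an arc, so that $N$ may be regarded as an undirected graph. A *district* is a connected component of the subgraph on $J$, and it *serves* the shippers adjacent to it. A *hub* of a district $D$ is a node of $D$ that lies on every path joining two shippers whose interior is a nonempty subset of $D$.

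**Theorem 3.** *A two-way network with one node per shipper guarantees a core if and only if every district either serves at most three shippers or has a hub.*

We use the following result of Gallai [6].

**Theorem B.** *Let $W$ be a set of nodes of an undirected graph $G$. The largest number of node-disjoint paths, each joining two distinct nodes of $W$, is*

$$\min_B\Big(|B|+\sum_K\big\lfloor|K\cap W|/2\big\rfloor\Big),$$

*where $B$ ranges over the sets of nodes and $K$ over the components of $G-B$.*

*Proof of Theorem 3.* For a district $D$, let $W$ be the set of private nodes adjacent to it. Let $G$ consist of the nodes $D\cup W$ and the edges with an end in $D$.

Suppose $G$ has two disjoint paths as in Theorem B. Shorten them so that their interiors, which are nonempty, lie in $D$. They are then a collector and a distributor, and they form a linked pair of order 2 because $D$ is connected. Conversely, a linked pair of order at least 2 contains two such paths in some district. By Theorem 1 and Lemma 3, $\rho(N)=1$ exactly when no district has two such paths.

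This is clearly the case for a district with $|W|\le3$ or with a hub. Suppose conversely that $|W|\ge4$ and there are no two such paths. Then some $B$ makes the expression in Theorem B at most 1. Since $G$ is connected, $B\ne\emptyset$. So $B=\{h\}$, and each component of $G-h$ contains at most one node of $W$. The node $h$ is not in $W$, since $D$ would still connect the other nodes of $W$. Hence $h$ is a hub. ∎

## 10. One-Way Cycles

Regularity cannot be dropped from the equality in Theorem 1.

**Theorem 4.** *For all integers $k\ge1$ and $m\ge2$ there is a network with $4k$ shippers, each owning one node, for which*

$$\beta=k\qquad\text{and}\qquad\rho=k\Big(1+\frac1m\Big).$$

*Proof.* The public nodes form a ladder with two rows, $a_1,\dots,a_m$ and $b_1,\dots,b_m$. The public arcs are the *rungs* $(a_j,b_j)$ for $1\le j\le m$, together with

$$(a_{j+1},a_j),\qquad(b_{j+1},b_j),\qquad(b_j,a_{j+1})\qquad(1\le j<m).$$

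There are four groups of $k$ shippers. Each member of $A$ has an arc to $a_1$, and each member of $A'$ has an arc to $a_m$. Each member of $B$ has an arc from $b_m$, and each member of $B'$ has an arc from $b_1$.

Consider a linked pair $(I,O)$ of order greater than $k$. Then $I$ meets both $A$ and $A'$, so it contains $a_1$ and $a_m$. Likewise $O$ contains $b_1$ and $b_m$. The only arc leaving $a_1$ enters $O$, so $a_1$ is the root of $I$. The only arc entering $b_m$ comes from $I$, so $b_m$ is the root of $O$.

Thus $I$ contains a path from $a_m$ to $a_1$, and $O$ contains a path from $b_m$ to $b_1$. Both paths meet every set $\{a_j,b_j\}$. Being disjoint, each meets every such set exactly once, so the paths are the two rows. We conclude that

$$\{a_1,\dots,a_m\}\subseteq I,\qquad\{b_1,\dots,b_m\}\subseteq O.\tag{10.1}$$

Since $(a_1,b_m)$ is not an arc, the pair is not a bottleneck. The first rung carries a bottleneck of order $k$, so $\beta=k$.

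For the lower bound on $\rho$, let $A\cup A'$ be the sellers. Give the rungs capacity 1 and all other arcs capacity $m$. Then $w(P)=m$. A member of $A'$ and a member of $B'$ can use all rungs in parallel, and are together worth $m$. A member of $A$ and a member of $B$ can use the path $a_1,b_1,a_2,\dots,b_m$, and are together worth 1. Hence $\sigma(w)\ge k(m+1)$.

For the upper bound, by Theorem 2 it suffices to consider a flow game $w$. Let $(X,Y)$ be a minimum cut for $P$. If Lemma 2 applies with this $k$, we are done. Otherwise (10.1) shows that the public arcs of the cut are exactly the rungs. In that case pay:

- the capacity of each non-public arc of the cut to the owner of its private end;
- the capacities of rungs $1,\dots,m-1$ to each member of $B'$;
- the capacity of rung $m$ to each member of $A'$;
- the capacity of one rung of least capacity to each member of $A$.

The total is at most $k(1+1/m)\,w(P)$.

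By (4.2), we need only check that each route contains an arc paid to one of its ends. This is clear if the route contains a non-public arc of the cut. Otherwise a route from $A'$ to $B'$ uses some rung, a route from $A$ to $B'$ uses rung 1, and a route from $A'$ to $B$ uses rung $m$. A route from $A$ to $B$ must visit each $b_j$ before any node of higher index, so it uses every rung. ∎

Taking $m=2$ gives $\rho=3\beta/2$. Taking $k=1$ shows that no finite list of forbidden subnetworks, up to subdivision of arcs by public nodes, characterizes the networks with $\rho=1$. Each member of such a list would have $\rho>1$, and a network containing it would have at least the same $\rho$. The values of $\rho$ could then not accumulate at 1.

There is also a computational obstacle, which comes from the following result of Fortune, Hopcroft and Wyllie [5].

**Theorem C.** *Given a directed graph and four distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.*

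**Theorem 5.** *Deciding whether a network guarantees a core is coNP-hard, even with four shippers owning one node each.*

*Proof.* Take an instance of Theorem C. Delete the arcs leaving $t_1$ and the arcs entering $s_2$, and then add the arc $(t_1,s_2)$. This does not change the answer. Make all these nodes public. Add two shippers with arcs to $s_1$ and $t_1$, respectively, and two with arcs from $s_2$ and $t_2$, respectively.

If the disjoint paths exist, they yield a bottleneck of order 2, so $\rho\ge2$. Conversely, suppose $\rho>1$. By (7.1) there is a linked pair $(I,O)$ of order 2, and necessarily $s_1,t_1\in I$ and $s_2,t_2\in O$. The only public arc leaving $t_1$ enters $O$, so $t_1$ is the root of $I$. Similarly $s_2$ is the root of $O$. Hence $I$ and $O$ contain the disjoint paths. ∎

## 11. The Non-TU Case

Dubey and Shapley prove balancedness by showing that a balanced combination of coalitional plans is feasible for the grand coalition [3, Lemma 1]. With congested public arcs this fails, even when $\rho=1$. Let three shippers have access to both ends of a public arc of capacity 1. Unit shipments $1\to2$, $2\to3$ and $1\to3$, each with weight $1/2$, put a load of $3/2$ on that arc. However, the single shipment $1\to3$ makes the same net deliveries with load 1. The next lemma shows that such a rerouting always exists when $\rho=1$.

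**Lemma 5.** *Suppose $\rho(N)=1$, and fix arc data as in (I) of Sec. 4. Let $(\lambda_S)$ be balanced weights, and let $x^S$ be an $S$-flow for each $S$. Then there is a $P$-flow $x$ with*

$$\partial x=\sum_S\lambda_S\,\partial x^S\qquad\text{and}\qquad c(x)\le\sum_S\lambda_S\,c(x^S).$$

*Proof.* Denote the two right-hand sides by $\bar z$ and $\bar c$. For $z\in\mathbb R^V$, let $\Gamma(z)$ be the least cost of a $P$-flow with $\partial x=z$, or $+\infty$ if there is none. This function is proper, convex and lower semicontinuous.

For $\pi\in\mathbb R^V$, let $v_\pi$ be the transshipment game with $g_n(z)=\pi_nz$ on $[-L,L]$, where $L=\sum_eC_e$. The conjugate of $\Gamma$ is $\Gamma^*(\pi)=v_\pi(P)$. By (3.1),

$$\pi\cdot\bar z-\bar c\le\sum_S\lambda_Sv_\pi(S)\le\sigma(v_\pi)=\Gamma^*(\pi).$$

This holds for every $\pi$, and $\Gamma=\Gamma^{**}$ [13, Theorem 12.2]. Hence $\Gamma(\bar z)\le\bar c$. ∎

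Now let each shipper $i$ own one node, also denoted by $i$. Replace (II) by a continuous quasi-concave utility $f_i(z_i,t_i)$ of his net inflow $z_i$ and his payment $t_i$ toward shipping costs. Its domain is a compact convex subset of $\mathbb R^2$ containing the origin.

A *plan* for $S$ is an $S$-flow $x$, together with payments, such that each $(\partial x(i),t_i)$ with $i\in S$ lies in the domain of $f_i$, and $\sum_{i\in S}t_i\ge c(x)$. Put

$$\mathcal V(S)=\{y\in\mathbb R^P:\text{ some plan for }S\text{ has }f_i(\partial x(i),t_i)\ge y_i\text{ for all }i\in S\}.$$

We use Scarf's theorem [15] in the following form.

**Theorem D.** *For each nonempty $S\subseteq P$, let $\mathcal V(S)\subseteq\mathbb R^P$ be nonempty, closed, and closed under decreasing coordinates. Suppose it depends only on the coordinates in $S$ and is bounded above in those coordinates. If $\bigcap_{\lambda_S>0}\mathcal V(S)\subseteq\mathcal V(P)$ for all balanced weights, then the core is nonempty: some point of $\mathcal V(P)$ is interior to no $\mathcal V(S)$.*

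**Theorem 6.** *Suppose $\rho(N)=1$ and each shipper owns one node. Then the game $\mathcal V$ has a nonempty core, for all arc data and all utilities as above.*

*Proof.* The plans for each coalition form a nonempty compact set, so only the last hypothesis of Theorem D needs checking. We follow [3, Sec. 11], with Lemma 5 supplying the feasible flow.

Suppose $y\in\mathcal V(S)$ whenever $\lambda_S>0$, with corresponding plans $(x^S,t^S)$. Take $x$ from Lemma 5, and put $t_i=\sum_{S\ni i}\lambda_St_i^S$. Then

$$\sum_it_i\ge\sum_S\lambda_Sc(x^S)\ge c(x).$$

Moreover, $(\partial x(i),t_i)$ is a convex combination of the points $(\partial x^S(i),t_i^S)$ with $i\in S$ and $\lambda_S>0$. It therefore lies in the domain of $f_i$, and quasi-concavity gives $f_i(\partial x(i),t_i)\ge y_i$. Hence $y\in\mathcal V(P)$. ∎
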